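# The multiobjective proximal gradient algorithm at infinity: convex problems on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe the asymptotic behaviour of a constant-step multiobjective proximal gradient algorithm on an arbitrary Hadamard manifold, assuming neither a lower curvature bound nor the existence of solutions. Each objective is the sum of a convex $C^2$ function with bounded Hessian and a finite convex function. The algorithm modifies the known one by using parallel transport in its optimality condition. The two coincide for smooth problems, for the proximal point method, and in Euclidean space.

The iterates either converge to a weak Pareto point or tend to infinity, at an asymptotic speed proportional to the infimum $\kappa$ of the stationarity measure. If $\kappa>0$, they follow, up to a sublinear error, the unique ray along which the slowest objective decreases fastest. In that case the steps, transported to the starting point, converge on symmetric Hadamard manifolds but need not converge in general. This answers a question of Hirai and Sakabe about gradient descent. Finally, a four-dimensional example shows that the unmodified algorithm can miss the optimal ray.

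## 1. Introduction

Convex problems on Hadamard manifolds often have no solution, and the direction in which an algorithm escapes can then be the object of interest. In scaling problems, for example, that direction certifies that no scaling exists [2, 3]. With several objectives, the natural certificate is a ray along which all of them decrease linearly.

Tanabe, Fukuda and Yamashita [4] introduced the multiobjective proximal gradient algorithm. The paper [1] carries it to Hadamard manifolds, using a subproblem of the type studied by Huang and Wei [5], and studies its cluster points. It also asserts that cluster points exist whenever the objective values are bounded below. The function $e^x$ on $\mathbb R$ shows that they need not. Related convergence theorems for multiobjective steepest descent assume nonnegative curvature [6], curvature bounded below [7], or the existence of a cluster point [8]. Thus the behaviour of the algorithm without compactness remains to be determined, even for convex problems.

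More is known for one objective. Caprace and Lytchak [9], using the theorem of Karlsson and Margulis [10] on semicontractions, showed that gradient flows with positive drift converge at infinity. Hirai and Sakabe [3] identified the limit as the optimal recession direction and proved the corresponding result for gradient descent. They also obtained convergence of the transported gradients along a subsequence, and asked whether the whole sequence converges.

This paper treats convex composite problems with any number of objectives, under assumption (A) below.

- Theorem 1 classifies the behaviour of a parallel-transport version of the algorithm on every Hadamard manifold. It includes multiobjective steepest descent and the multiobjective proximal point method with constant step.
- Theorem 2 answers the question of [3]: affirmatively on symmetric spaces, and negatively in general.
- Theorem 3 gives rates. The rates at infinity need Lipschitz smooth parts and a growth condition, both of which hold in scaling problems.
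- Theorems 4 and 5 concern the algorithm of [1] itself. We give conditions under which Theorem 1 applies to it. When $\kappa>0$ it always finds approximately optimal directions, but it can miss the optimal one.

The monotonicity of step lengths and the comparison of decrease with distance follow the scalar argument of [3]. The new difficulty is that this argument controls only the current weighted sum of the objectives, and the weights change at each step. Lemma 4 controls the accumulated linearization error of every objective.

Section 2 contains the preliminaries, Section 3 the results and proofs, and Section 4 the conclusion.

## 2. Preliminaries

Let $M$ be a finite-dimensional Hadamard manifold. Convexity always means geodesic convexity. We write $\log_x=\exp_x^{-1}$, and $P_{x\to y}$ for parallel transport along the geodesic from $x$ to $y$. The following facts are standard [11, 12]. First,
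$$\|\log_x y-\log_x z\|\le d(y,z).\tag{1}$$

The boundary $M(\infty)$ consists of the classes of asymptotic rays, and $M\cup M(\infty)$ is compact in the cone topology. Let $\gamma_{x,\xi}$ be the unit-speed ray from $x$ to $\xi\in M(\infty)$, and let $u_\xi(x)$ be its initial velocity.

The Busemann function $b(x)=\lim_{t\to\infty}[d(x,\gamma(t))-t]$ of a ray $\gamma$ to $\xi$ is convex, with $\nabla b=-u_\xi$. The function $t\mapsto d(x,\gamma(t))^2-t^2$ is convex with asymptotic slope $2b(x)$. Hence
$$d(x,\gamma(t))^2\le d(x,\gamma(0))^2+2t\,b(x)+t^2\qquad(t\ge0).\tag{2}$$

A finite convex function is locally Lipschitz. Its subdifferential is upper semicontinuous, with nonempty compact convex values.

**Lemma 1.** Let $h:M\to\mathbb R$ be convex and $x_0\in M$. If $y_j\to\xi\in M(\infty)$ and $\limsup h(y_j)/d(x_0,y_j)\le a\in\mathbb R$, then
$$h(\gamma_{x,\xi}(t))\le h(x)+at\qquad(x\in M,\ t\ge0).$$

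*Proof.* Apply convexity on the segment from $x$ to $y_j$, at distance $t$ from $x$, and let $j\to\infty$. ∎

In particular, the recession value $h^\infty(\xi)=\lim_{t\to\infty}h(\gamma_{x,\xi}(t))/t\in(-\infty,\infty]$ is independent of $x$.

Consider the problem of minimizing $F=(F_1,\dots,F_m)$, where $F_i=f_i+g_i$. Throughout we assume:

**(A)** Each $f_i$ is $C^2$ with $0\preceq\operatorname{Hess}f_i\preceq L$, each $g_i:M\to\mathbb R$ is convex, and the step parameter satisfies $l>L>0$.

Vector inequalities are componentwise. A point $x$ is *weakly Pareto optimal* if no $z$ satisfies $F(z)<F(x)$. For weights $\lambda$ in the unit simplex, write $f_\lambda=\sum_i\lambda_if_i$.

**Definition 1.** Set
$$\mathcal D(x)=\operatorname{conv}\bigcup_i\bigl(\nabla f_i(x)+\partial g_i(x)\bigr),\qquad \sigma(x)=\operatorname{dist}(0,\mathcal D(x)),\qquad \kappa=\inf_M\sigma.$$
The *common rate of decrease* in the direction $\xi$ is $\nu(\xi)=\min_i\bigl(-F_i^\infty(\xi)\bigr)$.

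The function $\sigma$ is the usual measure of Pareto stationarity. As in [1], put
$$\psi_x(v)=\max_i\{\langle\nabla f_i(x),v\rangle+g_i(\exp_xv)-g_i(x)\}.$$
Convexity gives
$$\langle\zeta,v\rangle\le\psi_x(v)\le\max_i\{F_i(\exp_xv)-F_i(x)\}\qquad(\zeta\in\mathcal D(x)).\tag{3}$$
By Lemma 1, it follows that
$$\langle\zeta,u_\xi(x)\rangle\le-\nu(\xi)\quad(\zeta\in\mathcal D(x)),\qquad\text{and hence}\qquad \nu(\xi)\le\kappa.\tag{4}$$

The function $\psi_x$ is convex on lines through the origin. We do not assume that it is convex on $T_xM$.

## 3. The multiobjective proximal gradient algorithm on Hadamard manifolds

### 3.1. Algorithms and convergence analysis

We first recall the algorithm of [1], omitting its stopping test.

**Algorithm 1.**

Step 1. Choose $x_0\in M$ and set $k=0$.

Step 2. Choose a global minimizer $v_k$ of $\psi_{x_k}(v)+\frac l2\|v\|^2$.

Step 3. Set $x_{k+1}=\exp_{x_k}v_k$, increase $k$, and return to Step 2.

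Minimizers exist by (3). Their optimality condition pulls subgradients back by the adjoint of $d\exp$. We replace this map by parallel transport. Let $I_x(v)$ be the set of indices attaining the maximum in $\psi_x(v)$, and put
$$\mathcal T_x(v)=\operatorname{conv}\bigcup_{i\in I_x(v)}\bigl(\nabla f_i(x)+P_{\exp_xv\to x}\,\partial g_i(\exp_xv)\bigr).$$

**Algorithm 2.** Proceed as in Algorithm 1, but in Step 2 choose $v_k$ with $-lv_k\in\mathcal T_{x_k}(v_k)$.

For a sequence $x_{k+1}=\exp_{x_k}v_k$, write
$$s_k=\|v_k\|,\qquad w_k=P_{x_k\to x_{k+1}}v_k=-\log_{x_{k+1}}x_k.$$

**Definition 2.** The sequence is *regular* if, for every $k$,

- **(R1)** $\psi_{x_k}(v_k)\le-ls_k^2$;
- **(R2)** there is $e_k\in T_{x_{k+1}}M$ with $\zeta_k:=l(e_k-w_k)\in\mathcal D(x_{k+1})$ and $\|e_k\|^2\le\langle e_k,w_k\rangle$.

**Lemma 2.** Step 2 of Algorithm 2 has a solution, and every sequence generated by Algorithm 2 is regular.

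*Proof.* The map $\mathcal T_x$ is upper semicontinuous with nonempty compact convex values. For $p\in\mathcal T_x(v)$, the subgradient inequality at $\exp_xv$ and (3) give
$$\langle p,v\rangle\ge\psi_x(v)\ge-\sigma(x)\|v\|.$$
Thus $\mathcal T_x(v)+lv$ points strictly outward on large spheres. It has a zero by the acute-angle form of Kakutani's theorem. Taking $p=-lv$ proves (R1).

Let $\lambda$ be the weights representing $-lv_k\in\mathcal T_{x_k}(v_k)$. Transporting this representation to $x_{k+1}$ gives $l(e_k-w_k)\in\mathcal D(x_{k+1})$, where
$$le_k=\nabla f_\lambda(x_{k+1})-P_{x_k\to x_{k+1}}\nabla f_\lambda(x_k)=Hw_k.$$
Here $H$ is the average of the transported Hessians of $f_\lambda$ along the step. It is symmetric with $0\preceq H\preceq l$. Hence $H^2\preceq lH$, which proves (R2). ∎

In Lemmas 3–5 the sequence is regular. Define the turning and the linearization errors by
$$\theta_k=\|v_{k+1}-w_k\|,\qquad D_{i,k}=f_i(x_{k+1})-f_i(x_k)-\langle\nabla f_i(x_k),v_k\rangle.$$

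**Lemma 3.** For all $i$ and $k$,
$$\sigma(x_{k+1})\le\|\zeta_k\|\le ls_k\le\sigma(x_k),\tag{5}$$
$$\|e_k\|^2\le s_k^2-s_{k+1}^2,\qquad \theta_k^2\le2(s_k^2-s_{k+1}^2),\tag{6}$$
$$F_i(x_{k+1})-F_i(x_k)\le-ls_k^2+D_{i,k}\le-\tfrac l2s_k^2.\tag{7}$$

*Proof.* By (R2), $\|w_k-e_k\|^2\le s_k^2-\|e_k\|^2$. By (3) and (R1), $ls_k\le\sigma(x_k)$. These inequalities give (5).

Applying (3) and (R1) at $x_{k+1}$ gives $\langle w_k-e_k,v_{k+1}\rangle\ge s_{k+1}^2$. Therefore
$$\|v_{k+1}-w_k+e_k\|^2+\|e_k\|^2\le s_k^2-s_{k+1}^2,$$
which implies (6). Finally, (7) follows from (R1) and $D_{i,k}\le Ls_k^2/2$. ∎

**Lemma 4.** For each $i$, $\sum_{k<N}D_{i,k}=o(N)$.

*Proof.* Write $p_k=\nabla f_i(x_k)$. Convexity along a step gives $D_{i,k}\le\langle p_{k+1},w_k\rangle-\langle p_k,v_k\rangle$. Summing, we obtain
$$\sum_{k<N}D_{i,k}\le(\|p_0\|+\|p_N\|)s_0+\sum_{k<N}\|p_{k+1}\|\theta_k.\tag{8}$$

Choose $C$ bounding the norms of $p_0$ and of one subgradient of $g_i$ at $x_0$. Since $d(x_0,x_k)\le ks_0$ and $F_i(x_k)\le F_i(x_0)$, we have $f_i(x_k)\le f_i(x_0)+Cks_0$. At $y=\exp_{x_k}(-p_k/L)$, convexity and the Hessian bound give
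$$f_i(x_0)-C\Bigl(ks_0+\frac{\|p_k\|}{L}\Bigr)\le f_i(y)\le f_i(x_k)-\frac{\|p_k\|^2}{2L}.$$
Thus $\|p_k\|=O(\sqrt k)$.

By (6), $\sum\theta_k^2<\infty$, so $\sum_{k<N}\theta_k=o(\sqrt N)$. Substituting these estimates into (8) finishes the proof. ∎

The next lemma takes the place of a lower curvature bound.

**Lemma 5.** If $N\ge1$ and $F(z)\le F(x_N)$, then, with $R=2d(x_0,z)+23s_0$,
$$d(x_N,z)\le R,\qquad \sum_{k<N}\|e_k\|\le R,\qquad \min_i\{F_i(x_N)-F_i(z)\}\le\frac{lR^2}{2N}.$$
Moreover, $d(x_{k+1},z)\le d(x_k,z)+2\|e_k\|$ for $k<N$.

*Proof.* Put $r_k=d(x_k,z)$ and $\Delta_k=\min_i\{F_i(x_k)-F_i(z)\}$. By (7), $\Delta_k$ is nonincreasing and is nonnegative for $k\le N$.

Inequality (3) gives $\langle\zeta_k,\log_{x_{k+1}}z\rangle\le-\Delta_{k+1}$. Inequality (1) gives $r_k\ge\|\log_{x_{k+1}}z+w_k\|$. Together they imply
$$r_{k+1}^2+s_k^2+\tfrac2l\Delta_{k+1}\le r_k^2+2\|e_k\|r_{k+1}.$$
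This proves the last assertion.

As in the analysis of inexact proximal methods [13], define $Q_n\ge0$ by
$$Q_n^2=r_n^2+\sum_{k<n}\bigl(s_k^2+\tfrac2l\Delta_{k+1}\bigr)\qquad(n\le N).$$
Then $Q_{n+1}^2\le Q_n^2+2\|e_n\|Q_{n+1}$, and so $Q_N\le r_0+2\sum_{k<N}\|e_k\|$.

By (7), $\frac2l\Delta_j\ge\sum_{j\le k<N}s_k^2$. Summation by parts and (6) now give
$$Q_N^2\ge\sum_{k<N}(k+1)s_k^2\ge\sum_{k<N}\frac{(k+1)(k+2)}2\|e_k\|^2.$$
Since $\sum_{k\ge31}\frac2{(k+1)(k+2)}=\frac1{16}$, the Cauchy–Schwarz inequality yields $\sum_{31\le k<N}\|e_k\|\le Q_N/4$. Also, (6) gives $\sum_{k<31}\|e_k\|\le\sqrt{31}\,s_0$. Consequently,
$$Q_N\le2r_0+4\sqrt{31}\,s_0\le R.$$
The three bounds follow, the third from $2N\Delta_N/l\le Q_N^2$. ∎

**Theorem 1.** Assume (A), and let $\{x_k\}$ be regular, for example generated by Algorithm 2. Then
$$\lim_{k\to\infty}\sigma(x_k)=\lim_{k\to\infty}l\|v_k\|=\lim_{k\to\infty}\frac{l\,d(x_0,x_k)}k=\kappa=\max\Bigl\{0,\sup_{M(\infty)}\nu\Bigr\}.$$
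Exactly one of the following cases occurs.

1. $\kappa=0$, and some $z$ satisfies $F(z)\le F(x_k)$ for all $k$. Then $x_k$ converges to a weakly Pareto optimal point.
2. $\kappa=0$, and there is no such $z$. Then $d(x_0,x_k)\to\infty$, and every cluster point $\xi\in M(\infty)$ satisfies $\nu(\xi)\ge0$.
3. $\kappa>0$. Then $\nu$ has a unique maximizer $\xi^*$, the iterates converge to $\xi^*$, and
$$d\bigl(x_k,\gamma_{x_0,\xi^*}(k\kappa/l)\bigr)=o(k),\qquad \|lv_k-\kappa u_{\xi^*}(x_k)\|\to0.$$

*Proof.* By (5), $s_k$ decreases to a limit $s$, and $\sigma(x_k)\to ls\ge\kappa$. Put $r_N=d(x_0,x_N)$. The triangle inequality, (7) and Lemma 4 give
$$r_N\le sN+o(N),\qquad F_i(x_N)\le-ls^2N+o(N)\quad\text{for all }i.\tag{9}$$
For any fixed $x$, (3) gives $\max_i\{F_i(x_N)-F_i(x)\}\ge-\sigma(x)d(x,x_N)$. Dividing by $N$, passing to the limit and taking the infimum over $x$, we get
$$ls^2\le\kappa\liminf r_N/N\le\kappa s.$$
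Hence $ls=\kappa$ and $r_N/N\to s$. (For $s=0$ both statements are immediate.)

*Suppose $\kappa=0$.* The formula for $\kappa$ follows from (4). If a point $z$ as in case 1 exists, Lemma 5 shows that $\{x_k\}$ is bounded and $\sum\|e_k\|<\infty$. Any cluster point $\bar x$ satisfies $F(\bar x)\le F(x_k)$ for all $k$. The last assertion of Lemma 5, applied to $\bar x$, gives $x_k\to\bar x$. The third bound of that lemma excludes a point $z'$ with $F(z')<F(\bar x)$.

If no such $z$ exists, there is no cluster point in $M$. Case 2 then follows from (7) and Lemma 1.

*Suppose $\kappa>0$.* By (9) and Lemma 1, any cluster point at infinity has $\nu\ge\kappa$. Thus $\max\nu=\kappa$ by (4).

Let $\xi$ be any maximizer, and write $u=u_\xi$. By (4) and (5),
$$\|\zeta_k+\kappa u(x_{k+1})\|^2\le\|\zeta_k\|^2-\kappa^2\to0.$$
Since $\|e_k\|\to0$ and $\theta_k\to0$, both $\|w_k-su(x_{k+1})\|$ and $\|v_k-su(x_k)\|$ tend to zero.

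Let $b$ be the Busemann function of $\gamma_{x_0,\xi}$. By convexity,
$$b(x_{k+1})-b(x_k)\le-\langle u(x_{k+1}),w_k\rangle\le-s+\|e_k\|.\tag{10}$$
So $b(x_N)\le-sN+o(N)$, and (2) gives $d(x_N,\gamma_{x_0,\xi}(sN))^2=o(N^2)$. By (1),
$$N^{-1}\log_{x_0}x_N\to su_\xi(x_0).$$
Therefore $x_N\to\xi$. Since this holds for every maximizer, the maximizer is unique. ∎

**Remark 1.** The formula for $\kappa$ is an asymptotic Gordan alternative, and the analogue of the scalar duality in [3]. The substance of Theorem 1 is that the algorithm computes both sides, with a constant step and no prescribed weights.

We next compare all the steps in one tangent space.

**Theorem 2.** (a) Assume (A) and $\kappa>0$. If $M$ is a symmetric space, every regular sequence satisfies
$$P_{x_k\to x_0}(lv_k)\longrightarrow\kappa\,u_{\xi^*}(x_0).\tag{11}$$

(b) There are a Hadamard surface with curvature in $[-2,0]$, a convex $C^2$ function $f$ with $\operatorname{Hess}f\preceq L$ and $\kappa=1$, and a point $x_0$, such that (11) fails for gradient descent with every step $1/l<1/L$.

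*Proof.* Write $u=u_{\xi^*}$, $s=\kappa/l$ and $n=\nabla d(x_0,\cdot)$. We have
$$P_{x_k\to x_0}n(x_k)=\frac{\log_{x_0}x_k}{d(x_0,x_k)}\to u(x_0).$$
By Theorem 1, (11) is therefore equivalent to $\langle n,u\rangle(x_k)\to1$. This limit always holds along a subsequence, because $\langle n(x_{k+1}),w_k\rangle\ge d(x_0,x_{k+1})-d(x_0,x_k)$ and the right side has mean $s$. So when (11) fails, the transported steps have no limit.

**(a)** Let $\Pi$ be the union of the lines parallel to the line through $x_0$ and $\xi^*$. We use three standard facts about symmetric spaces [12, §§2.11, 2.17].

- The set $\Pi$ is a complete totally geodesic submanifold. It splits as $\mathbb R\times Y$, with $u$ tangent to the first factor.
- The isometries preserving $\Pi$ and $\xi^*$ act transitively on $\Pi$.
- Along every ray to $\xi^*$, the distance to $\Pi$ tends to zero. This follows from the generalized Iwasawa decomposition.

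Put $q=d(\cdot,\Pi)$. Convexity and the third fact give $dq(u)<0$ off $\Pi$. By the second fact and compactness of the normal spheres, $dq(u)\le-c_\delta<0$ on $\{q=\delta\}$ for each $\delta>0$. The same bound holds on $\{q\ge\delta\}$. Indeed, $dq(u)=-db(\nabla q)$, and $b$ is convex along geodesics normal to $\Pi$.

Join consecutive iterates by geodesics, each traversed in unit time, to obtain a path $c$. Along the $k$-th segment, convexity of $b$ gives
$$\langle\dot c,u\rangle\ge\langle w_k,u(x_{k+1})\rangle\to s,$$
while $\|\dot c\|=s_k\to s$. Hence $\|\dot c-su\|\to0$. Eventually $q\circ c$ decreases at rate at least $sc_\delta/2$ whenever it is at least $\delta$. It follows that $q(x_k)\to0$.

Let $\bar x_k$ be the projection of $x_k$ onto $\Pi$. The product structure and Theorem 1 give
$$\langle n,u\rangle(\bar x_k)=-b(\bar x_k)/d(x_0,\bar x_k)\to1.$$
The curvature is bounded, so $n$ and $u$ are Lipschitz outside the unit ball about $x_0$. Thus $\langle n,u\rangle(x_k)\to1$.

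**(b)** Choose a smooth $\rho:\mathbb R\to[1,\infty)$ with $|\rho'|\le1$, and disjoint intervals $I_j\subset(0,\infty)$, $j\ge1$, tending to infinity. Require that on $I_j$ the function $\rho$ decreases with slope $-1$ from $R_j=\exp(4^j)$ to $2$. Give $\mathbb R^2$ the complete metric
$$dt^2+J(t)^2dy^2,\qquad J(t)=\exp\Bigl(-\int_0^t\frac1\rho\Bigr).$$
Its curvature is $-(1+\rho')/\rho^2\in[-2,0]$. The rays $y=\text{const}$, $t\to+\infty$, have a common endpoint $\xi$, with Busemann function $-t$. On $I_j$ we have $J=\alpha_j\rho$, where $\alpha_j=|J'|$ is constant. So the strip over $I_j$ is flat, with polar coordinates $(\rho,\alpha_jy)$.

Let $C_j=\{y\le-1/\alpha_j\}$, a half-plane bounded by a geodesic. Take a smooth convex $\chi$ with $\chi=0$ on $(-\infty,\frac12]$ and $\chi'=1$ on $[1,\infty)$. With $x_0=(0,0)$, define
$$f=-t+\sum_{j\ge1}2^{-j}\bigl[\chi(d(\cdot,C_j))-\chi(d(x_0,C_j))\bigr].$$
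The brackets are smooth, convex and 1-Lipschitz. The curvature bound gives them uniformly bounded Hessians. Hence $f$ satisfies (A) for some $L\ge1$, and all steps have length at most $2$.

Each bracket is bounded below, and is bounded along rays to $\xi$. By dominated convergence, $f^\infty\ge-1=f^\infty(\xi)$. Thus $\kappa=1$ and $\xi^*=\xi$.

Write $x_k=(t_k,y_k)$. By (10), $t_k\to\infty$. Since $\partial_yf\ge0$ and $J^2\dot y$ is constant along geodesics, $y_k$ is nonincreasing.

Suppose the angle $\vartheta_k$ between $n$ and $u=\partial_t$ at $x_k$ tends to zero. Let $\vartheta$ be the corresponding angle along the geodesic from $x_0$ to $x_k$. Concavity of $t$ gives $\cos\vartheta\ge\frac12$ for large $k$, and $J\sin\vartheta$ is constant. As $|J'|$ is nonincreasing,
$$|y_k|=\int_0^{t_k}\frac{\tan\vartheta}J\,dt\le2J(t_k)\sin\vartheta_k\int_0^{t_k}\frac{dt}{J^2}\le\frac{2\sin\vartheta_k}{|J'(t_k)|}.$$
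For large $j$, this implies
$$-\tfrac14\le\alpha_jy_k\le0\qquad\text{whenever }t_k\in I_j.\tag{12}$$

Consider such an iterate with $4\le\rho(t_k)\le R_j-2$. Its perpendicular to $\partial C_j$ stays in the flat strip and has length $\rho(t_k)\sin(1+\alpha_jy_k)>1$. Hence
$$\partial_yf(x_k)\ge2^{-j}J(t_k)\cos1.$$
During the next step, $J^2\dot y=-\partial_yf(x_k)/l$ and $J\le e^2J(t_k)$. Therefore
$$\alpha_j(y_k-y_{k+1})\ge c\,2^{-j}/\rho(t_k),$$
with $c>0$ independent of $j$ and $k$. The point $x_{k+1}$ is still in the strip.

Every subinterval of $I_j$ of length $2$ contains some $t_k$. So these decrements sum to at least $c'2^{-j}\log R_j=c'2^j$, with $c'>0$. This contradicts (12) for large $j$. ∎

### 3.2. Convergence rate analysis

**Theorem 3.** Assume (A), and let $\{x_k\}$ be regular.

(a) For all $z\in M$ and $N\ge1$,
$$\min_i\{F_i(x_N)-F_i(z)\}\le\frac{l\,(2d(x_0,z)+23\|v_0\|)^2}{2N}.$$

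(b) Suppose also that $\|\nabla f_i\|\le G$ for all $i$, and that for some $B\ge0$,
$$\max_i\{F_i(x)-F_i(x_0)\}\ge-\kappa\,d(x_0,x)-B\qquad(x\in M).\tag{13}$$
Then, with $H_N=\sum_{k=1}^N1/k$,
$$\sigma(x_N)^2-\kappa^2\le\frac{4lB+8G\sigma(x_0)+8G^2H_N}{N}.$$
If $\kappa>0$, then also $d(x_N,\gamma_{x_0,\xi^*}(N\kappa/l))=O(\sqrt{N\log N})$.

*Proof.* Part (a) is trivial if its left side is negative, and otherwise follows from Lemma 5.

For (b), put $s=\kappa/l$ and $A=\sum_{k<N}(s_k^2-s^2)$. Summation by parts gives $\sum_{k<N}(k+1)(s_k^2-s_{k+1}^2)\le A$. By (6) and the Cauchy–Schwarz inequality,
$$\sum_{k<N}\theta_k\le\sqrt{2H_NA},\qquad \sum_{k<N}\|e_k\|\le\sqrt{H_NA}.$$
Combine (7), (8) and (13), using $d(x_0,x_N)\le\sum_{k<N}s_k$:
$$\frac l2A\le l\sum_{k<N}(s_k^2-ss_k)\le B+2Gs_0+G\sqrt{2H_NA}.$$
The last term is at most $lA/4+2G^2H_N/l$. Hence
$$l^2A\le4lB+8G\sigma(x_0)+8G^2H_N.$$
By (5), $\sigma(x_N)^2-\kappa^2\le l^2A/N$, which proves the first estimate.

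Finally, $d(x_0,x_N)^2\le N^2s^2+NA$. By (2) and (10), the squared tracking error is at most $NA+2Ns\sqrt{H_NA}=O(N\log N)$. ∎

**Remark 2 (scaling problems).** Let $M$ be the symmetric space of positive definite Hermitian matrices. Let $\pi_i$ be rational representations of $GL_n(\mathbb C)$ with unitarily invariant inner products, and let $a_i\ne0$. The functions
$$f_i(X)=\log\langle a_i,\pi_i(X)a_i\rangle$$
are convex, with bounded gradients and Hessians [2]. With $g_i=0$, they also satisfy (13).

To see this, write $X=V^*e^HV$ with $V$ unitary and $H$ real diagonal. Decomposition into weight spaces gives
$$f_i(X)=\log\sum_\omega\|(\pi_i(V)a_i)_\omega\|^2e^{\omega(H)}.$$
Near any $V_0$, the coefficients that are nonzero at $V_0$ stay bounded away from zero. There, for $H\ne0$, we have $f_i(X)\ge\|H\|f_i^\infty(\xi)-B_0$, where $\xi$ is the endpoint of $V_0^*e^{tH}V_0$. Now (4) and compactness of the unitary group give (13).

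Thus Theorems 1, 2(a) and 3 apply. If the vectors $a_i$ can be driven to zero along a common ray, multiobjective steepest descent finds the fastest such ray, at the rates above.

### 3.3. Analysis of the unmodified algorithm

**Theorem 4.** Assume (A), and let $\{x_k\}$ be generated by Algorithm 1.

(a) The sequence is regular if all $g_i=0$, or all $f_i=0$, or $M$ is Euclidean.

(b) It is also regular if $M$ is homogeneous, $\|\nabla f_i\|\le G$ for all $i$, and $l\ge\max\{2(L+C_MG),\sigma(x_0)\}$. Here $C_M$ depends only on $M$.

(c) On any $M$, if $\kappa>0$, the sequence tends to infinity, and each cluster point $\xi$ satisfies $\nu(\xi)\ge\kappa\sqrt{1-L/l}$.

*Proof.* Comparing $v_k$ with $tv_k$, using $\psi_{x_k}(tv_k)\le t\psi_{x_k}(v_k)$, and letting $t\uparrow1$ gives (R1). Define
$$D_i(y)=f_i(y)-f_i(x_k)-\langle\nabla f_i(x_k),\log_{x_k}y\rangle\ge0.$$
The point $x_{k+1}$ minimizes
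$$\max_i\{F_i(y)-F_i(x_k)-D_i(y)\}+\tfrac l2d(x_k,y)^2.$$
Its first-order condition gives weights $\lambda$ with $l(e_k-w_k)\in\mathcal D(x_{k+1})$, where $le_k=\nabla D_\lambda(x_{k+1})$.

(a) If all $f_i=0$, then $e_k=0$. In the other two cases, the optimality condition in $T_{x_k}M$ is exactly Step 2 of Algorithm 2, so Lemma 2 applies.

(b) By homogeneity, the second derivative of $\log_x$ on $B(x,2)$ has a bound $C_M$ independent of $x$. So $\|\operatorname{Hess}D_\lambda\|\le L':=L+C_MG$ on $B(x_k,2)$.

Suppose inductively that $\sigma(x_k)\le l$. Then $s_k\le1$ and $\|\nabla D_\lambda(x_{k+1})\|\le L'$. A gradient step for $D_\lambda$ from $x_{k+1}$, with step size $1/L'$, stays in the ball. Since $D_\lambda\ge0$,
$$l^2\|e_k\|^2\le2L'D_\lambda(x_{k+1})\le2L'l\langle e_k,w_k\rangle.$$
The second inequality uses convexity of $D_\lambda$ along the segment from $x_k$ to $x_{k+1}$. This proves (R2). It also gives $\sigma(x_{k+1})\le ls_k\le l$, completing the induction.

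(c) The direction $\xi^*$ exists by Lemma 2 and Theorem 1. Comparison with $v=(\kappa/l)u_{\xi^*}(x_k)$ gives $\psi_{x_k}(v_k)+\frac l2s_k^2\le-\kappa^2/(2l)$. Hence
$$F_i(x_{k+1})-F_i(x_k)\le-\frac{\kappa^2}{2l}-\frac{l-L}2s_k^2\le-\kappa\sqrt{1-L/l}\;s_k.$$
The first inequality forces $d(x_0,x_k)\to\infty$. Sum the second and apply Lemma 1. ∎

In general, part (c) cannot be improved to $\nu(\xi)=\kappa$. The example rests on a one-dimensional lemma.

For $a,a'\in[0,1]$ and $\tau\in\mathbb R$, let $Y_{a,a',\tau}$ solve $Y''=\tau^2Y$ with $Y(0)=a$ and $Y(1)=a'$. Given a function $h$, put
$$\Phi(a,a',\tau)=a'-\tau^2\int_0^1(1-r)\,h(Y_{a,a',\tau}(r))\,dr.$$

**Lemma 6.** There are $T>0$ and a smooth $h$ on $[0,2]$, vanishing near $0$ and satisfying $0\le h(y)\le y$, such that:

- $a'=1$ is the unique minimizer of $\Phi(1,\cdot,T)$ on $[0,1]$;
- $\partial_{a'}\Phi<0$ and $\partial_\tau\Phi<0$ at $(1,1,T)$.

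*Proof.* Choose a smooth $K$ on $[0,\infty)$, supported in $[0,2]$, with $0\le K(x)\le x$ and $K(x)=x$ near $0$. Require $K'\le0$ on $[\frac12,\infty)$, $K'<0$ on $[\frac12,1]$, and
$$\int_{\mathbb R}K(\cosh p)\,dp<\tfrac14K(\tfrac34).$$
The last condition holds if $K$ is small enough on $[1,2]$.

For large $T$, put $\mu=1/\cosh(T/2)$ and $h(y)=y-\mu K(y/\mu)$. Taylor's formula for $Y=Y_{a,a',\tau}$ gives
$$\Phi=a+\frac{\tau(a'-a\cosh\tau)}{\sinh\tau}+\tau^2\mu\int_0^1(1-r)K(Y/\mu)\,dr.\tag{14}$$
Substitute $r=\frac12+\frac pT$. Up to an additive constant, $\Phi(1,a',T)/(T\mu)$ equals
$$E(a')=\frac{a'}{2\sinh(T/2)}+\int_{-T/2}^{T/2}\Bigl(\frac12-\frac pT\Bigr)K(Z)\,dp,$$
where
$$Z=\frac{\sinh(T/2-p)+a'\sinh(T/2+p)}{2\sinh(T/2)}\longrightarrow\frac{e^{-p}+a'e^p}2\qquad(T\to\infty).$$

For $a'\ge\frac14$ we have $Z\ge\frac14\cosh p$, so the integrand is supported in $|p|\le3$. Thus $E$ converges in $C^1[\frac14,1]$ to
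$$\tfrac12\int_{\mathbb R}K(\sqrt{a'}\cosh p)\,dp.$$
This limit has a strictly negative derivative, and its value at $1$ is less than $\frac18K(\frac34)$.

For $a'\le\frac14$ and $p\in[-\frac14,0]$, we have $Z\in[\frac12,\frac34]$ when $T$ is large. Hence $E(a')\ge\frac18K(\frac34)$. This proves both assertions concerning $a'$.

For $a=a'=1$ we have $Y(r)=\cosh(\tau(r-\frac12))/\cosh(\tau/2)$, so $|\partial_\tau Y|\le Y$. By (14),
$$\partial_\tau\Phi(1,1,T)=-1+o(1)+O(T^2\mu),$$
which is negative for large $T$. ∎

**Theorem 5.** For every $l>L>0$ there are a four-dimensional Hadamard manifold of bounded curvature, a problem satisfying (A) with $m=1$ and $\kappa>0$, and a point $x_0$, with the following property. No sequence generated by Algorithm 1 from $x_0$ has $\xi^*$ as a cluster point.

Repeating the objective gives an example for every $m$.

*Proof.* **A limiting subproblem.** Take $h$ and $T$ from Lemma 6. For $0<\eta\le L/2$, consider
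$$\Psi_a(a',\beta,\tau)=\tfrac l2(\tau-T)^2+\eta\,[\beta-a'+\Phi(a,a',\tau)],\qquad 0\le a'\le\beta\le1,\ \tau\in\mathbb R.$$
Since $-\tau^2/2\le\Phi\le1$, its minimizers satisfy $\tau\to T$ as $\eta\to0$, uniformly in $a$.

By Lemma 6, for $(a,\tau)$ near $(1,T)$ the unique minimizer of $\Phi(a,\cdot,\tau)$ is still $1$, and $\partial_\tau\Phi(a,1,\tau)<0$. We can therefore fix $\eta,\delta,\delta'>0$ such that, for $a\in[1-\delta,1]$, every minimizer of $\Psi_a$ satisfies
$$a'=\beta=1,\qquad \tau=T-\tfrac\eta l\,\partial_\tau\Phi\ge T+2\delta'.\tag{15}$$

**The manifold.** For small $\varepsilon>0$, define
$$U_0(Y,S)=\max_{0\le y\le2}\{yY-\tfrac12y^2+\varepsilon^2h(y)S\}.$$
Its subgradients are convex combinations of the vectors $(y,\varepsilon^2h(y))$ at maximizing $y$. Let $U$ be the convolution of $U_0$ with a smooth probability density supported in $[0,\varepsilon]^2$. Then $U$ is smooth, convex and nonnegative, with bounded Hessian. Moreover:

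- $0\le\varepsilon^{-2}U_S\le U_Y\le2$ everywhere;
- $U=0$ on $\{Y\le0,\ |S|\le\frac32\}$ for small $\varepsilon$, since $h$ vanishes near $0$;
- $U_Y\to Y$ and $\varepsilon^{-2}U_S\to h(Y)$ uniformly on $[0,1]^2$ as $\varepsilon\to0$.

Let $M_1$ be $\mathbb R^3$ with the metric
$$W^2dt^2+\varepsilon^2dY^2+\varepsilon^4dS^2,\qquad W=1+\varepsilon^2U(Y,S).$$
A warped product of a Euclidean base and a line, with positive convex warping function, is a Hadamard manifold [14]. Here its curvature is bounded, because $\operatorname{Hess}W/W$ is bounded. Its geodesics satisfy
$$W^2\dot t=\text{const},\qquad \ddot Y=WU_Y\dot t^2,\qquad \ddot S=W\varepsilon^{-2}U_S\dot t^2.\tag{16}$$
Hence $S$ and $Y-S$ are convex functions, and $\operatorname{Hess}S\preceq2$.

The hypersurface $\{Y=0,\ |S|<\frac32\}$ is totally geodesic. So the closed connected set $C=\{0\le Y\le S\le1\}$ is locally convex, and therefore convex. The axis $Y=S=0$ is a unit-speed geodesic. Its Busemann function $b$, for $t\to+\infty$, satisfies $|b+t|\le2\varepsilon$ on $C$.

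Put $c=lT$ and define
$$f=\eta S,\qquad g=cb+\Lambda\,d(\cdot,C),\qquad \Lambda>c+\eta\varepsilon^{-2}=c+\|\nabla f\|.$$
These functions satisfy (A).

**The iteration.** Let $x=(t,a,S_0)\in C$. Every minimizing endpoint of the subproblem lies in $C$. Indeed, projection onto $C$ does not increase the distance to $x$, and by (1) the saving in the penalty exceeds the change in the other terms.

At an endpoint in $C$ at distance $d$ from $x$, the subproblem value is at least $-\eta-cd+\frac{l-L}2d^2$. Its value at $x$ is $0$. Thus minimizing steps are bounded independently of $\varepsilon$.

Consider the geodesic $[0,1]\to C$ from $x$ to $(t+\tau,a',\beta)$, with $\tau$ bounded. As $\varepsilon\to0$, its length is $|\tau|+o(1)$, and (16) gives
$$\dot t=\tau+o(1),\qquad \ddot Y=\tau^2Y+o(1),\qquad \ddot S=\tau^2h(Y)+o(1),$$
uniformly in the endpoints. By the maximum principle, $Y\to Y_{a,a',\tau}$ uniformly. The linear term of the subproblem is
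$$\eta\dot S(0)=\eta\Bigl[\beta-S_0-\int_0^1(1-r)\ddot S(r)\,dr\Bigr].$$
So, up to a constant depending only on $x$, the subproblem converges uniformly to $\Psi_a$.

By (15) and compactness, we can fix $\varepsilon$ so small that $a\ge1-\delta$ forces $a'\ge1-\delta$ and $\tau\ge T+\delta'$ for every minimizer. Starting from $(0,1,1)$, induction gives $x_k\in C$ and $t_k\ge k(T+\delta')$.

**The direction.** Let $M=M_1\times\mathbb R$, with last coordinate $z$. Replace $g$ by $g-cz$ and start at $z_0=0$. The subproblem separates, so $z_k=kT$ and the iteration in $M_1$ is unchanged.

Since $S\ge0$ on $C$ and $\Lambda\ge\|\nabla f\|$, we have $F\ge c(b-z)$. The right side is $\sqrt2c$-Lipschitz. On the flat plane $Y=S=0$, we have $F=-c(t+z)$. Therefore $\kappa=\sqrt2c$, and $\xi^*$ is the direction $t=z\to+\infty$ in this plane.

The iterates remain within distance $2\varepsilon$ of the plane and satisfy $t_k/z_k\ge1+\delta'/T$. Thus $\xi^*$ is not a cluster point. ∎

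## 4. Conclusion

For convex composite problems satisfying (A), the parallel-transport proximal gradient algorithm either converges to a weak Pareto point or escapes to infinity, on every Hadamard manifold. When the stationarity measure is bounded away from zero, it finds the unique optimal common recession direction. Its transported steps then converge on symmetric spaces, but not on all Hadamard manifolds. The original algorithm has the same behaviour under the conditions of Theorem 4(a) or (b), and can otherwise miss the optimal direction.

We have not analysed the cost of solving Step 2 of Algorithm 2 for general composite problems. We also do not claim convergence to a single boundary point when $\kappa=0$, or that the logarithm in Theorem 3(b) is necessary.
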